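\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\title{The complexity of finding stationary points of the $L_1/L_2$ penalty model for sparse signal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1/\ell_2$ penalty model of Zhang, Liu and Li can be solved by their parameterized proximal-gradient algorithm (PPGA), whose iterates converge to a stationary point. We study the worst-case cost, over all dimensions, of finding a $\delta$-stationary point that is no worse than the initial point. Let $K=d\|A\|^2/\lambda$, where $A$ is the sensing matrix, $\lambda$ the smoothing parameter and $d$ the radius of the constraint ball. Let the initial objective value, divided by $\lambda$, be bounded by a fixed and sufficiently large constant. For large $K$ and $\delta\le K^{-2}$, we prove that PPGA with a constant step of order $\|A\|^{-2}$ needs $\Theta(K/\delta^2)$ iterations, whereas the best deterministic algorithm needs $\Theta(K/\delta)$ products with $A$ and $A^T$. The optimal number of products is attained by PPGA itself if it stores the columns it has used. The hard instances have a positive noise level. For the bound on products this is unavoidable: in the noise-free model, an exact stationary point can be determined from a number of products that depends only on $K$ and the initial objective value.
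\end{abstract}

\section{Introduction}\label{S1}
Compressed sensing seeks a sparse vector $x\in\R^n$ that explains measurements $b\approx Ax$, where $A\in\R^{m\times n}$. The ratio of the $\ell_1$ and $\ell_2$ norms is a natural measure of sparsity for this task, because it shares the scale invariance of the number of nonzero entries. Algorithms for minimizing it subject to $Ax=b$ were developed in \cite{RWDL,WYRL}. Zeng, Yu and Pong \cite{ZYP} proved local linear convergence of one of them and also treated the noisy constraint $\|Ax-b\|_2\le\epsilon$.

Zhang, Liu and Li \cite{ZLL} confined the variable to a ball and replaced the noisy constraint by a fractional penalty. After division of their objective by the smoothing parameter $\lambda>0$, their model is
\begin{equation}\label{model}
\min\left\{F(x):=\frac{\|x\|_1+\frac1{2\lambda}(\|Ax-b\|_2-\epsilon)_+^2}{\|x\|_2}:\ 0<\|x\|_2\le d\right\},
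\end{equation}
where $0\le\epsilon<\|b\|_2$. Under a Slater condition and a bound on the objective values, they showed that its stationary points approach those of the constrained problem as $\lambda\to0$. They introduced the parameterized proximal-gradient algorithm (PPGA) and a version with monotone line search (PPGA\_ML). Both produce sequences of finite length that converge to stationary points. These results do not say how the work grows with the accuracy or with $1/\lambda$.

Put $K=d\|A\|_2^2/\lambda$ and regard the initial value $F(x^0)$ as bounded. The descent inequality of \cite{ZLL} gives a stationarity residual of at most $\delta$ within $O(K/\delta^2)$ iterations, each using two matrix--vector products. The exponent $2$ is optimal for general smooth nonconvex functions \cite{CDHS}; see \cite{Barrier} for constrained problems. For quadratic programs a nearly linear dependence on $1/\delta$ is possible, at a cost that grows with the dimension \cite{Ye}. Nearly tight bounds on the number of products are known for convex bilinear problems over simplices \cite{KS,KOS}. For problem (\ref{model}), we know of no earlier lower bound, and of no dimension-free upper bound with exponent below $2$.

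In this paper we determine how far the $O(K/\delta^2)$ bound can be improved at high accuracy. The task is to find a point $x$ with $F(x)\le F(x^0)$ and residual at most $\delta$, given that $F(x^0)\le\kappa$. The lower bounds require $K$ and $\kappa$ to exceed absolute constants and $\delta$ to lie below one. Our contributions are the following.

(i) PPGA with a constant step of order $\|A\|_2^{-2}$ needs $\Theta(K/\delta^2)$ iterations in the worst case, for fixed $\kappa$. Nevertheless, all these iterates together use only $O(K/\delta+K\sqrt{\log K})$ coordinates, for every matrix $A$. By storing the corresponding columns, PPGA can be run with that many products (Theorems \ref{upper} and \ref{iterations}).

(ii) Every deterministic algorithm needs $\Omega(\delta^{-1}\min\{K,(K/\delta)^{1/3}\})$ products. The hard instances have $\epsilon>0$, $m<n$ and polynomial size, and their initial point is feasible for the constrained problem. Hence, for fixed $\kappa$ and $\delta\le K^{-2}$, the complexity of the model is $\Theta(K/\delta)$. In this range no deterministic acceleration can improve the dependence on $1/\lambda$ (Theorem \ref{products} and Corollary \ref{tight}).

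(iii) The noise-free model behaves differently. If $\epsilon=0$, an exact stationary point can be determined from a number of products that depends only on $K$ and $\kappa$. This number is not explicit, and only products are counted (Theorem \ref{noisefree}).

Several ingredients have earlier sources. Storing Gram columns is the covariance update of \cite{FHT}. Our support estimate for a single iterate uses the threshold splitting of Xiao and Zhang \cite{XZ}. Bounds on working sets for convex $\ell_1$ problems appear in \cite{CW,FRSCM}. The hard instances combine quadratic forms of Motzkin--Straus type \cite{MS} with the resisting oracles and chain quadratics of \cite{Nem,Nes}. The noise-free argument is related to the theory of local minimizers of quadratics on spheres \cite{Mar}.

Section \ref{S2} fixes the notation and the computational model. Section \ref{S3} proves the upper bounds. Section \ref{S4} constructs the hard instances, and section \ref{S5} derives the lower bounds from them. Section \ref{S6} treats the noise-free case, and section \ref{S7} concludes.

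\section{Notation and preliminaries}\label{S2}
From now on $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $e_j$ for the coordinate vectors, $\one$ for the all-ones vector, and $\R^J$ for the space of vectors supported in an index set $J$. Let $D=\{x:\|x\|\le d\}$, with indicator function $\iota_D$, and set $F=+\infty$ outside $D\setminus\{0\}$. Then $F\ge1$, and $F$ is lower semicontinuous and semialgebraic \cite[Lemmas 1 and 4]{ZLL}. The function $h(x)=\frac1{2\lambda}(\|Ax-b\|-\epsilon)_+^2$ is convex, with $(\|A\|^2/\lambda)$-Lipschitz gradient
\begin{equation}\label{grad}
g(x)=\nu A^T(Ax-b),\qquad \nu=\lambda^{-1}\bigl(1-\epsilon/\|Ax-b\|\bigr)_+\in[0,1/\lambda].
\end{equation}
We take $\nu=0$ if $Ax=b$.

\subsection{Approximate stationary points}
The stationarity residual at $x\in D\setminus\{0\}$ is
$$
R(x)={\rm dist}\Bigl(0,\ \partial(\|\cdot\|_1+\iota_D)(x)+g(x)-F(x)\frac{x}{\|x\|}\Bigr).
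$$
By the quotient rule \cite[Proposition 1]{ZLL}, $R(x)$ is $\|x\|$ times the distance from $0$ to the Fr\'echet subdifferential of $F$ at $x$. If $R(x)\le\delta$, there are $\zeta\in\partial\|x\|_1$ and a multiplier $\mu\le F(x)/\|x\|$, with equality when $\|x\|<d$, such that
\begin{equation}\label{kkt}
\|\zeta+g(x)-\mu x\|\le\delta .
\end{equation}

\begin{definition}
For $K,\kappa\ge1$, let $\mathcal P(K,\kappa)$ be the class of instances $(A,b,\epsilon,\lambda,d,x^0)$, of any dimensions, with $d\|A\|^2/\lambda\le K$ and $F(x^0)\le\kappa$. A $\delta$-solution is a point $x$ with $F(x)\le F(x^0)$ and $R(x)\le\delta$.
\end{definition}

For a feasible $x^0$, the condition $F(x)\le F(x^0)$ is the objective bound used in \cite[Theorem 2]{ZLL} to pass to the constrained problem. An algorithm is given $K,\kappa,\delta$ and all data except $A$. It accesses $A$ through \emph{products} $Av$ or $A^Tw$ with vectors of its choice. All other computation is exact and free.

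Replacing $(x,A,b,\epsilon)$ by $(x/d,\sqrt{d/\lambda}\,A,b/\sqrt{\lambda d},\epsilon/\sqrt{\lambda d})$ gives an instance with $d=\lambda=1$ and leaves $F$ and $R$ unchanged. We call such an instance \emph{normalized}. It satisfies $\|A\|^2\le K$ and
\begin{equation}\label{level}
\|x\|_1\le\kappa,\qquad \|g(x)\|^2\le2Kh(x)\le2K\kappa\qquad\text{whenever }F(x)\le\kappa .
\end{equation}

\subsection{The parameterized proximal-gradient algorithm}
Given step sizes $0<\alpha_k<1/\|A\|^2$, put $\beta_k=\lambda\alpha_k$. PPGA computes
\begin{equation}\label{ppga}
x^{k+1}\in\mathop{\rm arg\,min}_{x\in D}\Bigl\{\|x\|_1-F(x^k)\|x\|+\frac1{2\beta_k}\|x-x^k+\beta_kg(x^k)\|^2\Bigr\}.
\end{equation}

\begin{proposition}[{\cite[Theorem 3]{ZLL}}]\label{descent}
The iterates of PPGA are nonzero and satisfy
$$
F(x^{k+1})+\frac{1/\alpha_k-\|A\|^2}{2\lambda\|x^{k+1}\|}\|x^{k+1}-x^k\|^2\le F(x^k).
$$
\end{proposition}

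PPGA\_ML, with parameter $a>0$, chooses $\alpha_k$ by backtracking until $F(x^{k+1})+\frac a{2\lambda}\|x^{k+1}-x^k\|^2\le F(x^k)$.

\section{Complexity analysis of PPGA}\label{S3}
In this section we count the coordinates that PPGA ever uses. We first show that, apart from one exceptional case, a coordinate enters the support only when its gradient entry is large. We then bound the total variation of the gradient along the iterates.

Fix an instance in $\mathcal P(K,\kappa)$ and a number $\vartheta\in(0,1)$, and take $\alpha_k=\vartheta d/(\lambda K)$. Normalization maps PPGA iterates to PPGA iterates, so we assume $d=\lambda=1$ and $\beta_k=\beta=\vartheta/K$. Constants $C$ in this section depend only on $\vartheta$. Write
$$
g^k=g(x^k),\quad u^k=\frac{x^k}{\|x^k\|},\quad v_k=\frac{\|x^{k+1}-x^k\|}{\beta},\quad
\gamma_k=\|g^{k+1}-g^k\|,\quad \Delta_k=F(x^k)-F(x^{k+1}).
$$
Proposition \ref{descent} gives
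\begin{equation}\label{desc}
\frac{\beta v_k^2}{\|x^{k+1}\|}\le C\Delta_k,\qquad v_k^2\le CK\Delta_k,\qquad\sum_k\Delta_k\le\kappa .
\end{equation}

\begin{lemma}\label{support}
For every $k\ge0$ the following statements hold:\\
(i) if $x^k_j=0\ne x^{k+1}_j$, then $|g^k_j|\ge1$ or $\supp x^{k+1}=\{j\}$;\\
(ii) $|\supp x^{k+1}|\le CK\kappa$.
\end{lemma}
\begin{proof}
Let $y=x^k-\beta g^k$. Comparing points of equal norm in (\ref{ppga}) shows that $u^{k+1}$ maximizes $\sum_j(|y_j|-\beta)|u_j|$ over unit vectors $u$. If $\|y\|_\infty\ge\beta$, every maximizer is supported in $\{j:|y_j|\ge\beta\}$. If $\|y\|_\infty<\beta$, every maximizer has one nonzero entry, since $\|u\|_1>1$ for all other unit vectors. This proves (i). Next, $|y_j|\ge\beta$ forces $|x_j^k|\ge\beta/2$ or $|g_j^k|\ge1/2$. By (\ref{level}) this holds for at most $2\kappa/\beta+8K\kappa$ indices, which proves (ii).
\end{proof}

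\begin{lemma}\label{recursion}
Let $\pi_k=\kappa\|u^{k+2}-u^{k+1}\|+\Delta_k$. Then $\gamma_k\le v_k$ and
$$
R(x^{k+1})\le v_k+\Delta_k,\qquad v_{k+1}\le\sqrt{v_k^2-\gamma_k^2}+\pi_k .
$$
\end{lemma}
\begin{proof}
Put $s^k=(x^{k+1}-x^k)/\beta$. Since $h$ is convex with a $K$-Lipschitz gradient, $\langle g^{k+1}-g^k,s^k\rangle\ge\gamma_k^2/(K\beta)\ge\gamma_k^2$ \cite[Theorem 2.1.5]{Nes}. Therefore
\begin{equation}\label{coco}
\|s^k-(g^{k+1}-g^k)\|^2\le v_k^2-\gamma_k^2 .
\end{equation}
The optimality condition of (\ref{ppga}) reads
$$
-s^k=\zeta^{k+1}+g^k-F(x^k)u^{k+1},\qquad\zeta^{k+1}\in\partial(\|\cdot\|_1+\iota_D)(x^{k+1}).
$$
Together with (\ref{coco}), it gives the bound on $R(x^{k+1})$. Subtracting two consecutive conditions yields
$$
s^{k+1}+(\zeta^{k+2}-\zeta^{k+1})=s^k-(g^{k+1}-g^k)+F(x^{k+1})u^{k+2}-F(x^k)u^{k+1}.
$$
By monotonicity of the subdifferential, the left side has norm at least $v_{k+1}$. The right side has norm at most $\sqrt{v_k^2-\gamma_k^2}+\pi_k$.
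\end{proof}

\begin{theorem}\label{upper}
Apply PPGA with $\alpha_k=\vartheta d/(\lambda K)$ to an instance in $\mathcal P(K,\kappa)$. Let $0<\delta\le1$, and let $T\ge1$ be the first positive index for which $x^T$ is a $\delta$-solution. Then:\\
(i) $T\le CK\kappa/\delta^2$;\\
(ii) the set $J=\bigcup_{k=1}^T\supp x^k$ satisfies $|J|\le CK\kappa\bigl(\kappa/\delta+\sqrt{\log K}\bigr)$;\\
(iii) the iterates $x^1,\dots,x^T$ and their residuals can be computed with $2|J|+3$ products.
\end{theorem}
\begin{proof}
For $k\le T-2$, Lemma \ref{recursion} shows that $v_k>\delta/2$ or $\Delta_k>\delta/2$. We also have $\|u^{k+1}-u^k\|\le\min\{2,\,2\beta v_k/\|x^{k+1}\|\}$. In either case, (\ref{desc}) gives
\begin{equation}\label{twocases}
\delta^2\le CK\Delta_k,\qquad\|u^{k+1}-u^k\|\le C\Delta_k/\delta .
\end{equation}
Summing the first inequality proves (i).

We turn to (ii). All sums over $k$ below run over $0\le k\le T-2$. Put $w_k=\sqrt{v_k^2+\delta^2}$. From (\ref{desc}), (\ref{twocases}) and $\|u^T-u^{T-1}\|\le2$ we obtain
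$$
\sum_k w_k^2\le CK\kappa,\qquad\sum_k\pi_k\le C\kappa^2/\delta .
$$
Lemma \ref{recursion} implies $w_{k+1}\le\sqrt{w_k^2-\gamma_k^2}+\pi_k\le w_k-\gamma_k^2/(2w_k)+\pi_k$. Dividing by $w_k\ge\delta$ gives
$$
\frac{\gamma_k^2}{2w_k^2}\le1-\frac{w_{k+1}}{w_k}+\frac{\pi_k}\delta\le\log\frac{w_k}{w_{k+1}}+\frac{\pi_k}\delta .
$$
Since $w_0^2\le CK\kappa$, summation gives $\sum_k\gamma_k^2/w_k^2\le C(\log K+\kappa^2/\delta^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{variation}
\sum_k\gamma_k\le C\sqrt{K\kappa}\,\bigl(\kappa/\delta+\sqrt{\log K}\bigr).
\end{equation}
By (\ref{level}), the number of indices $j$ with $\max_{k<T}|g_j^k|\ge1$ is at most
$$
\sum_j\max_{k<T}(g_j^k)^2\le\|g^0\|^2+\sum_k\|g^{k+1}+g^k\|\,\gamma_k\le2K\kappa+2\sqrt{2K\kappa}\sum_k\gamma_k .
$$
By Lemma \ref{support}, every other index of $J$ lies in $\supp x^1$ or enters alone at a step with $u^{k+1}\perp u^k$. The first kind accounts for at most $CK\kappa$ indices. By (\ref{twocases}), the second accounts for at most $1+C\kappa/\delta$. Now (ii) follows from (\ref{variation}).

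For (iii), compute $A^Tb$, $Ax^0$ and $A^TAx^0$. When an index $j$ first appears in the support of an iterate $x^k$ with $k\ge1$, compute and store $Ae_j$ and $A^TAe_j$. By (\ref{grad}), the stored vectors determine $F(x^k)$, $g(x^k)$ and $R(x^k)$.
\end{proof}

\section{The hard instances}\label{S4}
In this section we first show that problem (\ref{model}) can imitate the maximization of a quadratic form over the $\ell_1$ sphere. We then build quadratic forms from rooted trees, in such a way that approximate critical points occur only at the root. No attempt is made to optimize the absolute constants.

\subsection{Embedding a quadratic form}
Fix
$$
d=5,\qquad\epsilon=40,\qquad\theta=64,\qquad p=3200^2,\qquad\kappa_0=(4\sqrt p+1)/5 .
$$
Thus $\epsilon^2=25\theta$ and $\kappa_0\ge40\theta$. Split the variable as $x=(y,z)$ with $y\in\R^p$. Let $f_0=\one/\sqrt p$ and $f_1=(1,-1,\dots,1,-1)/\sqrt p$. Let $y^\perp$ be the component of $y$ orthogonal to both, and put $X=4\sqrt p-\one^Ty$. For a symmetric matrix $B$ define
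\begin{equation}\label{qB}
q_B(x)=\theta(\|x\|^2-25)+\|y^\perp\|^2+X^2+(1+X)^2-z^TBz .
\end{equation}
We shall arrange that $\|Ax-b\|^2-\epsilon^2$ equals or approximates $q_B(x)$, with equality at $0$. Since $q_B(0)>0$, this ensures $\|b\|>\epsilon$.

The initial point will be
\begin{equation}\label{start}
x^0=(4f_0+\sqrt8f_1,\ z^0),
\end{equation}
where $z^0$ is a coordinate vector with $(z^0)^TBz^0=1$. It satisfies $\|x^0\|=5$, $\|x^0\|_1=5\kappa_0$ and $q_B(x^0)=0$. The $f_1$-component of $y$ serves as a slack variable: it changes $\|x\|$ without changing $\|x\|_1$.

\begin{definition}
A vector $z$ is $\tau$-critical for $B$ if $0<\|z\|_1\le1.01$ and $\|Bz-\zeta\|_\infty\le\tau/10$ for some $\zeta\in\partial\|z\|_1$.
\end{definition}

\begin{lemma}\label{embed}
There are absolute constants $\eta\in(0,10^{-3}]$ and $\lambda_0>0$ with the following property. Let $z^TBz\le(1+\eta)\|z\|_1^2$ for all $z$. Let $0<\lambda\le\lambda_0$, $\delta>0$ and $\tau:=20\sqrt p\,\delta\le\eta$. Suppose that $q(x)=\|Ax-b\|^2-\epsilon^2$ satisfies
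\begin{equation}\label{close}
|q(x)-q_B(x)|\le\eta/2,\qquad\|\nabla q(x)-\nabla q_B(x)\|_\infty\le\lambda\delta\qquad\text{whenever }\|x\|_1\le5\kappa_0 .
\end{equation}
Then every $x=(y,z)$ with $F(x)\le\kappa_0$ satisfies:\\
(i) $\|z\|_1$ and $z^TBz$ lie in $[0.999,1.001]$;\\
(ii) if $R(x)\le\delta$, then $\nu z$ is $\tau$-critical for $B$ for some $\nu\in(0,1.01]$.
\end{lemma}
\begin{proof}
The bound $F(x)\le\kappa_0$ gives $\|x\|_1\le\kappa_0\|x\|$ and $\|Ax-b\|\le\epsilon+\sqrt{10\kappa_0\lambda}$. Once $\eta$ is fixed, we choose $\lambda_0$ so that the latter implies $q(x)\le\eta/2$. Put $s=\|z\|_1$, $Z=z^TBz$ and $Y=\kappa_0(5-\|x\|)\ge0$. We have $\|y\|_1\ge4\sqrt p-X$ and $\theta(25-\|x\|^2)\le Y/4$. Hence
\begin{equation}\label{scalars}
0\le s\le1+X-Y,\qquad Z\le(1+\eta)s^2,\qquad\|y^\perp\|^2+X^2+(1+X)^2-Z-Y/4\le\eta .
\end{equation}

Consider these inequalities with $\eta=0$. Then $0\le Y\le1+X$ and $(1+X)^2-Z\ge Y(2+2X-Y)\ge Y(1+X)$, so
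$$
\|y^\perp\|^2+X^2+Y(X+3/4)\le0 .
$$
For $-1\le X\le-3/4$ the left side is at least $9/16-1/16$. Thus $X>-3/4$, and it follows that $X=Y=\|y^\perp\|=0$ and $s=Z=1$.

The five scalars in (\ref{scalars}) are bounded by absolute constants. By compactness they tend to these values as $\eta\to0$, uniformly in $B$ and in the dimension. This gives (i) for small $\eta$. Let $t=\langle y,f_1\rangle$. We have $\langle y,f_0\rangle=4-X/\sqrt p$ and
$$
t^2=\|x\|^2-\langle y,f_0\rangle^2-\|y^\perp\|^2-\|z\|^2 .
$$
For small $\eta$, therefore, $2\le|t|\le3.5$ and all entries of $y$ are positive. We fix such an $\eta$.

Now let $R(x)\le\delta$. By (\ref{grad}), (\ref{kkt}) and (\ref{close}),
$$
\|\zeta+\tfrac\nu2\nabla q_B(x)-\mu x\|_\infty\le2\delta .
$$
The $y$-part of $\zeta$ is $\one$, which is orthogonal to $f_1$. Taking the inner product with $(f_1,0)$ gives $|\nu\theta-\mu||t|\le2\sqrt p\,\delta$. The $z$-part of the inequality then gives
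$$
\|\zeta_z-\nu Bz\|_\infty\le2\delta+1.001\sqrt p\,\delta\le\tau/10 .
$$
Taking the inner product with $z$ yields $|s-\nu Z|\le\tau s/10$. By (i), $0<\nu\le1.005$ and $\|\nu z\|_1\le1.01$.
\end{proof}

From now on, $\eta$ and $\lambda_0$ are these constants and $\tau=20\sqrt p\,\delta$.

\subsection{Quadratic forms on trees}
For a vertex $v$ of a rooted tree other than the root, we denote its parent by $v^+$.

\begin{lemma}\label{tree}
Let $G$ be a symmetric matrix indexed by the vertices of a finite rooted tree. Assume $G_{vv'}\in[0.99,1.01]$ when $v,v'$ are equal or adjacent, and $|G_{vv'}|\le1/2$ otherwise. Let $0<\|\mathbf a\|_1\le1.01$, and assume $\sign(a_v)(G\mathbf a)_v\ge0.99$ on $\supp\mathbf a$. Then the nonzero entries of $\mathbf a$ have a common sign. Take it to be positive, and let $v$ be a vertex of $\supp\mathbf a$ farthest from the root. If $v$ is the root, then $a_v\ge0.95$. Otherwise $a_v+a_{v^+}\ge0.95$ and
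\begin{equation}\label{climb}
(G\mathbf a)_{v^+}-(G\mathbf a)_v\ge(G_{vv^+}-G_{vv})a_v+(G_{v^+v^+}-G_{vv^+})a_{v^+}.
\end{equation}
\end{lemma}
\begin{proof}
For $v'\in\supp\mathbf a$, let $S(v')$ be the sum of $|a_{v''}|$ over the vertices $v''$ that are equal or adjacent to $v'$ and have the same sign as $a_{v'}$. Then $0.99\le1.01S(v')+\frac12(1.01-S(v'))$, so $S(v')\ge0.95$. As the total mass is at most $1.01$, both signs cannot occur.

No child of $v$ is in the support, which gives the two bounds on the mass. Any further support vertex $v'\notin\{v,v^+\}$ is not adjacent to $v$. It must be adjacent to $v^+$, since otherwise $S(v')\le0.06$. Its contribution $(G_{v^+v'}-G_{vv'})a_{v'}$ to the left side of (\ref{climb}) is therefore positive.
\end{proof}

\subsection{A tree with hidden exits}\label{hidden}
A path is enough to slow down PPGA. A general algorithm can follow a path with a few products per vertex, so we replace each vertex by a star whose exit takes many products to find.

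Let $N\ge2$ and $r\ge1$ be integers with $40N\tau\le\eta$, and put $P=101r$. The vector $z$ consists of $N$ blocks $(\omega_i,w_i,s_i)\in\R\times\R^P\times\R^P$. Block $i$ has vectors $u_{i,1},\dots,u_{i,r},\chi_i,\xi_i\in\R^P$ with the following properties.
\begin{itemize}
\item[(H1)] The vectors $\one,u_{i,1},\dots,u_{i,r},\chi_i$ are mutually orthogonal, and
$$
\|u_{i,l}\|=1,\qquad\Bigl\|\sum_lu_{i,l}\Bigr\|_\infty\le1,\qquad\|\chi_i\|_\infty\le1,\qquad\|\chi_i\|^2\ge P/2 .
$$
\item[(H2)] For some index $j_i$, we have $\xi_{i,j_i}=1$ and $\|\xi_i-e_{j_i}\|\le1/10$.
\end{itemize}
Set $t_0=0$ and define the linear forms
\begin{gather*}
a_i=\omega_i+\one^Tw_i,\qquad\sigma_i=\one^Ts_i,\qquad t_i=\xi_i^Ts_i,\\
\psi_{i,0}=a_i,\qquad\psi_{i,l}=4Pu_{i,l}^Tw_i\quad(1\le l\le r),\qquad\psi_{i,r+1}=4P\chi_i^Tw_i/\|\chi_i\|^2 .
\end{gather*}
With $\Gamma=2\cdot10^5$ and $\phi_i=1+22(i-1)\tau$, let
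$$
\Psi_i=14(\omega_i-\one^Tw_i)^2+\Gamma\tau(r+1)\sum_{l=0}^r(\psi_{i,l+1}-\psi_{i,l})^2,
$$
and define $B$ by
\begin{equation}\label{Bdef}
\begin{aligned}
z^TBz=\sum_{i=1}^N\Bigl[&(\phi_i+2\tau)a_i^2+2(\phi_i+\tau)a_i(\sigma_i+t_{i-1})+(\phi_i+\tfrac14)\|s_i\|^2-\tfrac14\sigma_i^2\\
&+22\tau t_i^2+4\tau\psi_{i,r+1}t_i-\Psi_i\Bigr].
\end{aligned}
\end{equation}

\begin{proposition}\label{hard}
For every choice of vectors satisfying (H1) and (H2), the following statements hold:\\
(i) $z^TBz\le(1+\eta)\|z\|_1^2$ for all $z$;\\
(ii) $B\preceq56I$ and $\|B\|\le C(r+\tau r^3)$, where $C$ is an absolute constant;\\
(iii) every $\tau$-critical vector satisfies $|s_{N,j_N}|\ge0.95$.
\end{proposition}
\begin{proof}
Put $E_i=\psi_{i,r+1}-a_i$ and $M_i=|\omega_i|+\|w_i\|_1$. From (H1), (H2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{basic}
|E_i|\le9M_i,\qquad|t_i|\le\|s_i\|_1,\qquad\Psi_i\ge14(\omega_i-\one^Tw_i)^2+\Gamma\tau E_i^2 .
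\end{equation}
Consider the tree with hubs $i=1,\dots,N$ and spokes $(i,j)$, $1\le j\le P$. Join hub $i$ to all spokes $(i,j)$. For $i<N$, join the \emph{exit} $(i,j_i)$ also to hub $i+1$. The root is $(N,j_N)$. Let $\mathbf a$ have the entry $a_i$ at hub $i$ and the entry $s_{i,j}$ at spoke $(i,j)$. Then $\|\mathbf a\|_1\le\|z\|_1$ and
\begin{equation}\label{split}
z^TBz=\mathbf a^TG\mathbf a+\sum_i(4\tau E_it_i-\Psi_i).
\end{equation}
Up to symmetry, the nonzero entries of $G$ are among
\begin{gather*}
G_{i,i}=\phi_i+2\tau,\qquad G_{i,(i,j)}=\phi_i+\tau+2\tau\xi_{i,j},\qquad G_{(i,j),(i,j)}=\phi_i+22\tau\xi_{i,j}^2,\\
G_{(i,j),(i,j')}=-\tfrac14+22\tau\xi_{i,j}\xi_{i,j'}\quad(j\ne j'),\qquad G_{(i,j),i+1}=(\phi_{i+1}+\tau)\xi_{i,j}.
\end{gather*}
Thus $G$ satisfies the assumptions of Lemma \ref{tree}, and its entries are at most $1+22N\tau$ in absolute value. Also $\sum_i4\tau E_it_i\le36\tau\sum_iM_i\|s_i\|_1\le9\tau\|z\|_1^2$. This proves (i).

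For (ii), use $t_i^2\le1.01\|s_i\|^2$, $2a_it_{i-1}\le a_i^2+t_{i-1}^2$, $2a_it_i\le a_i^2+t_i^2$ and
$$
2(\phi_i+\tau)a_i\sigma_i-\tfrac14\sigma_i^2\le4.01a_i^2,\qquad4\tau E_it_i\le\Gamma\tau E_i^2+\tau t_i^2 .
$$
With (\ref{basic}) and $a_i=2\omega_i-(\omega_i-\one^Tw_i)$, these give
$$
z^TBz\le\sum_i\bigl[7a_i^2+3\|s_i\|^2-14(\omega_i-\one^Tw_i)^2\bigr]\le\sum_i\bigl[56\omega_i^2+3\|s_i\|^2\bigr].
$$
By orthogonality, $\sum_l\psi_{i,l}^2\le CP^2(\omega_i^2+\|w_i\|^2)$. The sums of squared differences in the $\Psi_i$ therefore contribute $O(\tau r^3)$ to $\|B\|$. All other terms contribute $O(r)$.

We now prove (iii). Let $z$ be $\tau$-critical. Let $\bar z$ be the vector whose only nonzero parts are
$$
\omega_i=\frac12,\qquad w_i=\frac1{4P}\Bigl(2\cdot\one+\sum_lu_{i,l}+\chi_i\Bigr).
$$
By (H1), $\bar z\ge0$ and $\|\bar z\|_1=1$. All the forms $\psi_{i,l}$ equal $1$ at $\bar z$, and $\Psi_i$ vanishes there. Hence (\ref{split}) gives
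\begin{equation}\label{hubup}
|(G\mathbf a)_i|=|\langle Bz,\bar z\rangle|\le1+\tau/10 .
\end{equation}
Pairing $Bz$ instead with the part $(\omega_i,w_i)$ of $z$ itself gives
\begin{equation}\label{hublow}
a_i(G\mathbf a)_i+2\tau E_it_i-\Psi_i\ge(1-\tau/10)M_i .
\end{equation}
From (\ref{basic}), (\ref{hubup}) and (\ref{hublow}), we get $\Psi_i\le\tau M_i/5+18\tau M_i|t_i|\le20\tau$, so $|E_i|\le1/100$. If $M_i>0$, then (\ref{hublow}) also shows that $a_i\ne0$ and
$$
\sign(a_i)(G\mathbf a)_i\ge1-\tau/10-18\tau|t_i| .
$$
In particular $\mathbf a\ne0$. At a spoke, $(Bz)_{(i,j)}$ differs from $(G\mathbf a)_{(i,j)}$ by $2\tau E_i\xi_{i,j}$, which is at most $\tau/50$ in absolute value. Thus $\|G\mathbf a\|_\infty\le1+0.12\tau$, and $\sign(a_v)(G\mathbf a)_v\ge1-0.12\tau$ at each spoke $v$ of the support.

Lemma \ref{tree} now applies. Replacing $z$ by $-z$ if necessary, take $\mathbf a\ge0$. Suppose that its farthest support vertex $v$ is not the root.

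If $v$ is a spoke, the two coefficients in (\ref{climb}) are $\tau,\tau$ for an exit. For any other spoke they are $\tau(1+2\xi_{i,j}-22\xi_{i,j}^2)$ and $\tau(1-2\xi_{i,j})$. All these are at least $\tau/2$. Hence (\ref{climb}) gives $0.24\tau\ge0.475\tau$, a contradiction.

If $v$ is hub $i$, the coefficients are $\tau$ and $19\tau$. No child of $v$ is in the support, so $t_i=a_{v^+}$. Hence (\ref{climb}) gives $0.24\tau+18\tau a_{v^+}\ge\tau a_v+19\tau a_{v^+}$. This contradicts $a_v+a_{v^+}\ge0.95$.

Therefore $v$ is the root, and (iii) follows.
\end{proof}

The next lemma allows the vectors in (H1) and (H2) to be chosen orthogonal to the queries of an algorithm.

\begin{lemma}\label{choice}
Let $W$ be a subspace of $\R^P$.\\
(i) If $\dim W\le P/2$ and $U\in[-1,1]^P$, there is $v\in W^\perp$ with $U+v\in[-1,1]^P$ and $\|U+v\|^2\ge P/2$.\\
(ii) If $\dim W\le P/101$, there is $\xi\in W^\perp$ satisfying (H2).
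\end{lemma}
\begin{proof}
A vertex of the polytope $(U+W^\perp)\cap[-1,1]^P$ has at least $\dim W^\perp$ entries equal to $\pm1$. This proves (i). For (ii), let $\Pi$ be the orthogonal projector onto $W$. Its trace is at most $P/101$, so $\Pi_{jj}\le1/101$ for some $j$. The vector $\xi=(e_j-\Pi e_j)/(1-\Pi_{jj})$ has $\xi_j=1$ and $\|\xi-e_j\|^2=\Pi_{jj}/(1-\Pi_{jj})\le1/100$.
\end{proof}

\section{Lower bounds}\label{S5}
We first show that the iteration bound in Theorem \ref{upper} has the right order in $K$ and $\delta$. We then bound from below the number of products used by any deterministic algorithm.

\subsection{Iterations of PPGA and PPGA\_ML}
\begin{theorem}\label{iterations}
There are absolute constants $c,\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$ there are $A,b,x^0$, with $d=5$, $\|Ax^0-b\|=\epsilon=40$, $\|A\|^2=\theta+2p$ and $F(x^0)=\kappa_0$, such that the following holds for all $\lambda\in(0,\lambda_0]$ and $\varrho\ge5\kappa_0$. If a sequence starting at $x^0$ satisfies
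\begin{equation}\label{suff}
F(x^{k+1})+\varrho\|x^{k+1}-x^k\|^2\le F(x^k)\qquad(k\ge0)
\end{equation}
and $x^T$ is a $\delta$-solution, then $T\ge c\varrho/\delta^2$.
\end{theorem}
\begin{proof}
Let $N=\lfloor\eta/(2\tau)\rfloor$, and take $\delta_0$ so small that $N\ge8$. For $0\le i,j\le N$, put $B_{ij}=1+\tau(i+j)$ if $|i-j|\le1$, and $B_{ij}=0$ otherwise. The entries are at most $1+\eta$, and $\|B\|\le4$. The quadratic $q_B+\epsilon^2$ is nonnegative, so it equals $\|Ax-b\|^2$ for some $A$ and $b$. The largest eigenvalue of $A^TA$ is $\theta+2p$, attained at $(f_0,0)$. Take $x^0$ from (\ref{start}) with $z^0=e_0$. Lemma \ref{embed} applies to this instance.

Regard $0,\dots,N$ as a path with root $N$, and apply Lemma \ref{tree} with $G=B$ to a $\tau$-critical vector. If its farthest support vertex were not the root, (\ref{climb}) would give $\tau/5\ge0.95\tau$. Hence the $z$-part of $x^T$ is a multiple of $e_N$.

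By Lemma \ref{embed}(i) and $z^TBz\le\|z\|_1\|Bz\|_\infty$, each iterate has an index $i_k$ with
$$
\sum_{|j-i_k|\le1}|z_j^k|\ge0.99 .
$$
In particular $i_0\le1$ and $i_T\ge N-1$. If $|i_k-i_l|\ge3$, the two windows are disjoint. Since $\|z^l\|_1\le1.001$, it follows that $\|x^k-x^l\|\ge0.97/\sqrt3>1/2$.

By (\ref{suff}), $\sum_k\|x^{k+1}-x^k\|^2\le\kappa_0/\varrho<1/4$. Thus $i_k$ changes by at most $2$ in one step. Cut the sequence whenever $i_k$ first exceeds its value at the previous cut by at least $3$. This gives at least $(N-4)/4$ complete pieces, each of length greater than $1/2$. Consequently
$$
\frac{N-4}8\le\sum_{k<T}\|x^{k+1}-x^k\|\le\sqrt{T\kappa_0/\varrho}.
$$
Since $N$ has order $1/\delta$, the theorem follows.
\end{proof}

We make two remarks on Theorem \ref{iterations}. First, let $K=5\|A\|^2/\lambda$. PPGA with any steps $\alpha_k\le\vartheta/\|A\|^2$ satisfies (\ref{suff}) with $\varrho=(1/\vartheta-1)K/50$, and PPGA\_ML satisfies it with $\varrho=a/(2\lambda)$. For fixed $\vartheta\in(0,1)$ and $a>0$, both methods therefore need $\Omega(K/\delta^2)$ iterations once $K$ is large enough. Second, the trajectory in the proof has length at least $(N-4)/8$. The finite length established in \cite{ZLL} thus has no bound in terms of $K$, $\kappa$ and $d$ alone.

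\subsection{Products used by deterministic algorithms}
\begin{theorem}\label{products}
There are absolute constants $c,K_0,\delta_0>0$ with the following property. Let $K\ge K_0$ and $0<\delta\le\delta_0$. Every deterministic algorithm that finds a $\delta$-solution for each instance in $\mathcal P(K,\kappa_0)$ uses at least
$$
\frac c\delta\min\bigl\{K,(K/\delta)^{1/3}\bigr\}
$$
products on some instance. This instance has $\|Ax^0-b\|=\epsilon>0$ and $m<n$, and $n$ is bounded by a polynomial in $K/\delta$.
\end{theorem}
\begin{proof}
Take $\lambda=\lambda_0$, $N=\lfloor\eta/(40\tau)\rfloor$ and $r=\lfloor c_1\min\{K,(K/\delta)^{1/3}\}\rfloor$, where $c_1$ is a small absolute constant. Choose $K_0$ and $\delta_0$ so that $r\ge1$ and $N\ge6$. We answer up to $(N-1)r-2$ products, and we show that an algorithm which stops by then fails on an instance consistent with the answers.

\emph{Step 1: the form of the instance.} With $B$ as in section \ref{hidden}, the function $q_B$ has $n_1=p+N(2P+1)$ variables. Write $q_B=\theta\|\cdot\|^2+q_0$. Let $n_0\ge2n_1$ be a large power of two, and put
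$$
n=2n_0,\qquad m=n_0+1+Nr<n,\qquad\gamma=\sqrt{2Nr/n_0}.
$$
Let $\Phi=[I,\mathcal H]\in\R^{n_0\times n}$, where $\mathcal H$ is an orthogonal matrix with entries $\pm n_0^{-1/2}$. We shall construct $B$ and $V\in\R^{n_0\times n_1}$ and arrange that
\begin{equation}\label{qactual}
\|Ax-b\|^2-\epsilon^2=q(x):=\theta\|\Phi x\|^2+q_0(V^T\Phi x).
\end{equation}
The columns of $V$ belonging to $y$ and to block $1$ are the first coordinate vectors of $\R^{n_0}$. This already determines $q(0)$ and $\nabla q(0)$. The initial point is (\ref{start}), with $z^0$ the coordinate vector of $s_{1,1}$, padded by zeros.

\emph{Step 2: answering queries for $\nabla q$.} Group $Nr$ adaptive queries into $N$ phases of $r$ queries each. At the start of phase $i\ge2$, let $\Pi$ project onto the span of the vectors $\Phi x$ for all earlier queries $x$. Its trace is at most $Nr$, so at least $n_0/2$ indices $j$ satisfy $\|\Pi e_j\|\le\gamma$. Assign to each variable of block $i$ such an index that has not yet been used, and let its column of $V$ be $e_j-\Pi e_j$. Thus, for a query in phase $i$, all blocks of $V^T\Phi x$ after the $i$th will vanish.

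After receiving the $l$th query of phase $i$, choose $u_{i,l}$ as follows. Let $W$ be spanned by $\one,u_{i,1},\dots,u_{i,l-1}$ and the $w_i$-parts of $V^T\Phi x$ for the $l$ queries of this phase. Apply Lemma \ref{choice}(i) with $U=\sum_{l'<l}u_{i,l'}\in W$. The resulting $v$ has $\|v\|^2\ge P/2-r\ge1$. Put $u_{i,l}=v/\|v\|$. By convexity, $U+u_{i,l}$ remains in $[-1,1]^P$.

At the end of the phase, choose $\chi_i$ by Lemma \ref{choice}(i) with $U=0$, orthogonal to $\one$, to all $u_{i,l}$ and to the $r$ queried $w_i$-parts. Choose $\xi_i$ by Lemma \ref{choice}(ii), orthogonal to the $r$ queried $s_i$-parts. Then (H1) and (H2) hold.

Whatever the later choices are, the $l$th query of phase $i$ has $t_i=0$ and $\psi_{i,l'}=0$ for $l'\ge l$, and its later blocks vanish. In every term of (\ref{Bdef}) that involves an object not yet chosen, both linear factors therefore vanish. Such terms have zero gradient. Hence $\nabla q(x)$ is determined by the choices made so far, and we return it.

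We use $x^0$ as the first query, so that $q(x^0)=0$ and $F(x^0)=\kappa_0$. At any moment the construction can be completed with zero queries.

\emph{Step 3: comparison with $q_B$.} Let $S\in\R^{n_1\times n}$ select the assigned coordinates. The columns of $\Phi$ are unit vectors whose mutual inner products are at most $n_0^{-1/2}\le\gamma$ in absolute value. Thus all entries of $\Phi^T\Phi-I$ and of $V^T\Phi-S$ are at most $2\gamma$ in absolute value. Also $\|V\|\le1+\gamma\sqrt{n_1}$.

By Proposition \ref{hard}(ii), the coefficients of $q_0$ are bounded by a polynomial in $r$, uniformly over all choices. We may therefore fix $n_0$ in advance, polynomial in $N$, $r$ and $1/\delta$, so that three conditions hold. First, $\|V\|^2\le8/7$. Second, $10\kappa_0\gamma\le1/2$. Third, after a permutation of the coordinates, (\ref{close}) holds with $B$ padded by zero rows and columns.

Since $B\preceq56I$, we have $q(x)+\epsilon^2\ge(64-56\|V\|^2)\|\Phi x\|^2\ge0$. A nonnegative quadratic in $\Phi x\in\R^{n_0}$ is a sum of $n_0+1$ squares of affine functions. Hence $q(x)+\epsilon^2=\|A_0x-b_0\|^2$ for some $A_0,b_0$ with $n_0+1$ rows. Moreover $5\|A_0\|^2/\lambda_0\le C(r+\delta r^3)\le K$ if $c_1$ is small enough.

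\emph{Step 4: answering products.} The values $q(0)$ and $\nabla q(0)$ determine $\|b_0\|$ and $A_0^Tb_0$, and $\nabla q(x)$ then determines $A_0^TA_0x$. Give the algorithm $b=\|b_0\|e_1\in\R^m$. Let $\mathcal E$ denote the span of $b$ and the answers given so far to products with $A$.

When the algorithm asks for $Ax$, submit $x$ to Step 2. We then know the inner products of $A_0x$ with itself, with $b_0$, and with $A_0x'$ for all earlier requests $Ax'$. Return a vector that has the same inner products with itself, with $b$ and with the earlier answers. Choose its component orthogonal to $\mathcal E$ to be orthogonal also to all vectors submitted so far to $A^T$.

When the algorithm asks for $A^Tw$, write the projection of $w$ onto $\mathcal E$ as a linear combination of $b$ and the earlier answers. Return the same combination of $A_0^Tb_0$ and the known vectors $A_0^TA_0x'$.

When the algorithm returns $\hat x$, submit $\hat x$ to Step 2. Then complete the construction; do so also if the algorithm exceeds the budget. The map sending $b_0$ to $b$ and each requested $A_0x$ to its answer is an isometry. Since $m=n_0+1+Nr$, it extends to an isometry $\mathcal U:\R^{n_0+1}\to\R^m$ whose additional directions are orthogonal to all vectors submitted to $A^T$. Put $A=\mathcal UA_0$. Then (\ref{qactual}) holds and the answers to products with $A$ are correct. For each submitted $w$, its projection onto the range of $\mathcal U$ equals its projection onto $\mathcal E$ at the time of submission. Thus the answers to products with $A^T$ are also correct.

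\emph{Step 5: the output.} Counting $x^0$ and $\hat x$, at most $(N-1)r$ queries were made before the construction was completed. Hence block $N$ of $V^T\Phi\hat x$ vanishes. Suppose that $\hat x$ is a $\delta$-solution. Then $\|\hat x\|_1\le5\kappa_0$, so its coordinates assigned to block $N$ are at most $10\kappa_0\gamma\le1/2$ in absolute value.

By Lemma \ref{embed}, the $z$-part of $\nu\hat x$ is $\tau$-critical for the padded matrix, with $0<\nu\le1.01$. It vanishes on the padding, because the corresponding rows of that matrix are zero. Proposition \ref{hard}(iii) now gives $0.95\le1.01/2$, a contradiction.
\end{proof}

Combining Theorems \ref{upper} and \ref{products}, and increasing $K_0$ so that $K_0^{-2}\le\delta_0$, we obtain the main result.

\begin{corollary}\label{tight}
Fix $\kappa\ge\kappa_0$. For $K\ge K_0$ and $0<\delta\le K^{-2}$, the least worst-case number of products with which a deterministic algorithm finds a $\delta$-solution on $\mathcal P(K,\kappa)$ is $\Theta(K/\delta)$. The implied constants depend only on $\kappa$. PPGA with stored columns attains this order.
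\end{corollary}

\section{Noise-free case}\label{S6}
In this section we show that no lower bound on products can grow indefinitely with $1/\delta$ when $\epsilon=0$. We consider normalized instances with $\epsilon=0$ and write $H=A^TA$, so that $g(x)=Hx-A^Tb$. Along a ray in $D$,
\begin{equation}\label{ray}
F(tx)=\frac{\|x\|_1-b^TAx}{\|x\|}+\frac{t\|Ax\|^2+\|b\|^2/t}{2\|x\|},
\end{equation}
which is strictly convex in $t>0$ because $b\ne0$. We first give a condition under which a minimizer is isolated.

\begin{lemma}\label{isolated}
Let $\bar x$ be a global minimizer of $F$ with multiplier $\bar\mu$. Suppose that $\bar z^T(H-\bar\mu I)\bar z<0$ for some $\bar z$ with $\supp\bar z\subseteq\supp\bar x$. Then $\bar x$ is isolated among the global minimizers.
\end{lemma}
\begin{proof}
Otherwise, distinct global minimizers converge to $\bar x$. We may assume that they have a common sign pattern, with support $J\supseteq\supp\bar x$, and that they lie all in the interior or all on the boundary of $D$. Their multipliers converge to $\bar\mu$, as one sees from (\ref{kkt}) at an index of $\supp\bar x$. Choose two of them, $x'$ and $x''$, with multipliers $\mu'$ and $\mu''$, such that $\bar z^T(H-\mu'I)\bar z<0$. By (\ref{ray}), the angle $\varphi$ between them is nonzero.

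Work in $\R^J$. On the common orthant the numerator of $F$ is a quadratic $\mathcal N$ with Hessian $H_{JJ}$. It satisfies $\nabla\mathcal N(x')=\mu'x'$ and $\nabla\mathcal N(x'')=\mu''x''$. Let $F^*$ be the minimum of $F$. Since $\nabla\mathcal N$ is affine,
$$
2F^*(\|x''\|-\|x'\|)=2(\mathcal N(x'')-\mathcal N(x'))=\langle\mu'x'+\mu''x'',x''-x'\rangle .
$$
In the interior case, $\mu'=F^*/\|x'\|$ and $\mu''=F^*/\|x''\|$. The right side is then $F^*(\|x''\|-\|x'\|)(1+\cos\varphi)$. In the boundary case the identity reads $0=(\mu''-\mu')(1-\cos\varphi)$. In both cases, $\|x'\|=\|x''\|$ and $\mu'=\mu''$.

It follows that $(H_{JJ}-\mu'I)(x''-x')=0$ and $\langle x',x''-x'\rangle\ne0$. Adding a suitable multiple of $x''-x'$ to $\bar z$ gives $v\perp x'$ with $v^T(H-\mu'I)v<0$. This violates the second-order necessary condition for $x'$ to minimize $\mathcal N$ locally on the sphere of radius $\|x'\|$.
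\end{proof}

For an instance in $\mathcal P(K,\kappa)$, call two indices $j,l$ \emph{neighbors} if $|H_{jl}|>1/(4\kappa)$. Each index has at most $16K^2\kappa^2$ neighbors. Let $x^1$ be the first PPGA iterate with $\vartheta=1/2$, and put
$$
W_0=\supp x^1\cup\{j:|(A^Tb)_j|>1/4\}.
$$
Let $W_{t+1}$ consist of $W_t$ and its neighbors. Since $F(x^0)\le\kappa$, we have $\|b\|\le\sqrt{2\kappa}+\sqrt K$. Together with Lemma \ref{support}, this bounds $|W_t|$ in terms of $K$, $\kappa$ and $t$ only. Put $s=\lceil8K\kappa+4\kappa^2\rceil$ and $\rho_0=1/(20K\kappa)$.

The next lemma shows that, if these sets support no exact solution for a long time, then $F$ has a nearly flat set of near-minimizers in bounded dimension.

\begin{lemma}\label{flat}
Let $\sigma>0$ and $\ell=(s+1)\lceil\kappa/\sigma\rceil$. Suppose that no $0$-solution is supported in $W_\ell$. Then $\|b\|\ge1/(2\sqrt K)$, and there are a set $J$ with $|J|\le s$, vectors $x,z\in\R^J\cap D$ and a number $\mu\in(0,2K\kappa]$ such that:\\
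(i) $\mu x_j=\sign(x_j)+g_j(x)$ on $\supp x$;\\
(ii) $z_j\in\{0,x_j\}$ for all $j$, $\|z\|\ge1/(2K)$, and $z^T(H-\mu I)z\le-1/(4K)$;\\
(iii) for each $\rho\in[0,\rho_0]$ there is $x''\in\R^J$ with $\bigl|\|x''-x\|-\rho\bigr|\le4\sigma$ and $F(x'')\le\min_{\R^J}F+\sigma$.
\end{lemma}
\begin{proof}
The numbers $F_t^*=\min_{\R^{W_t}}F$ are nonincreasing and lie in $[1,F(x^0)]$. Choose $t$ with $t+s+1\le\ell$ and $F_t^*\le F_{t+s+1}^*+\sigma$, and put $W=W_{t+s+1}$. Let $\hat x$ minimize $F$ on $\R^{W_t}$. Let $\mathcal K$ be the connected component of $\hat x$ in $\{x\in\R^W:F(x)\le F_t^*\}$, and let $x$ minimize $F$ on $\mathcal K$.

This sublevel set is compact and semialgebraic, so it has finitely many components. Hence $x$ is a local minimizer of $F$ on $\R^W$. Its multiplier $\mu\le\kappa/\|x\|$ satisfies $\mu x_j-g_j(x)\in\partial|x_j|$ for $j\in W$, which gives (i). Since $x$ is not a $0$-solution, some $j^*\notin W$ has $|g_{j^*}(x)|>1$. By (\ref{ray}) and local minimality, $\|Ax\|\le\|b\|$. Thus $1<\|g(x)\|\le2\sqrt K\|b\|$.

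Put $J=\supp x\cup\{j\in W:|g_j(x)|\ge1/2\}$. By (i), each $j\in J$ satisfies $|g_j(x)|\ge1/2$ or $\kappa|x_j|/\|x\|\ge1/2$. Hence $|J|\le s$ by (\ref{level}).

We next prove (ii). One of the $s+1$ layers $W_{t+i}\setminus W_{t+i-1}$, $1\le i\le s+1$, does not meet $\supp x$. Let $z$ be the part of $x$ outside this $W_{t+i}$. An index $j\in\supp z\cup\{j^*\}$ lies outside $W_0$ and has no neighbor in $\supp(x-z)$. Therefore
$$
|g_j(x)-(Hz)_j|\le\frac14+\frac{\|x\|_1}{4\kappa}\le\frac12 .
$$
For $j=j^*$ this gives $\|z\|\ge1/(2K)$. Using it on $\supp z$ together with (i), we find
$$
z^T(H-\mu I)z=\sum_jz_j\bigl((Hz)_j-g_j(x)\bigr)-\|z\|_1\le-\tfrac12\|z\|_1\le-\frac1{4K}.
$$
In particular $0<\mu\le\kappa/\|x\|\le2K\kappa$.

Finally we prove (iii). We have $\|\hat x-x\|\ge\|z\|\ge\rho_0$. Since $\mathcal K$ is connected, it contains a point $x'$ with $\|x'-x\|=\rho$. Write $x'=x''+w$ with $x''\in\R^J$ and $w\in\R^{W\setminus J}$. Then $\|w\|\le\rho_0$, $\|x''-x\|\le\rho_0$ and $\|x'\|\ge\|x''\|\ge1/(4K)$. Using convexity of $h$ for the first inequality, we have
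$$
h(x'')-h(x')\le-\langle g(x''),w\rangle\le(\tfrac12+K\rho_0)\|w\|_1,\qquad
\|x'\|-\|x''\|\le\frac{\|w\|^2}{\|x'\|}\le4K\rho_0\|w\|_1 .
$$
Consequently
$$
\|x''\|_1+h(x'')-F(x')\|x''\|\le-(\tfrac12-K\rho_0-4K\kappa\rho_0)\|w\|_1\le-\tfrac14\|w\|_1 .
$$
As $\|x''\|\le1$, this gives $F(x'')\le F_t^*-\|w\|_1/4$. Since $\min_{\R^J}F\ge F_t^*-\sigma$, we obtain $\|w\|_1\le4\sigma$ and both assertions of (iii).
\end{proof}

\begin{theorem}\label{noisefree}
For all $K,\kappa\ge1$ there are a finite number $T(K,\kappa)$ and a deterministic algorithm that finds a $0$-solution of every instance in $\mathcal P(K,\kappa)$ with $\epsilon=0$, using at most $T(K,\kappa)$ products.
\end{theorem}
\begin{proof}
We claim that there is $\ell=\ell(K,\kappa)$ such that $W_\ell$ always supports a $0$-solution. If not, Lemma \ref{flat} applies to a sequence of instances with $\sigma\to0$. Pass to a subsequence along which $|J|$ is constant, and identify the spaces $\R^J$. Along a further subsequence, $x,z,\mu$ converge to $\bar x,\bar z,\bar\mu$, and the Gram matrix of $b$ and the columns $Ae_j$, $j\in J$, converges.

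The limiting Gram matrix defines a noise-free problem (\ref{model}) with $b\ne0$. The objectives converge locally uniformly on $D\setminus\{0\}$, and $\|\bar x\|\ge1/(2K)>\rho_0$. By Lemma \ref{flat}(iii), the limiting problem has a global minimizer at every distance $\rho\in[0,\rho_0]$ from $\bar x$. In particular, $\bar x$ is a global minimizer that is not isolated. By Lemma \ref{flat}(i) and (ii), its multiplier is $\bar\mu$ and $\bar z$ satisfies the assumptions of Lemma \ref{isolated}. This contradiction proves the claim.

The algorithm finds $W_0$ with three products. It then computes $Ae_j$ and $He_j$ for $j\in W_0,W_1,\dots,W_\ell$ in turn. These vectors determine $F$ and $R$ on $\R^{W_\ell}$, so a $0$-solution can be selected without further products. The total is at most $3+2|W_\ell|$.
\end{proof}

\section{Conclusions}\label{S7}
We have determined the deterministic matrix--vector complexity of the $\ell_1/\ell_2$ penalty model at high accuracy. For fixed $\kappa\ge\kappa_0$, large $K$ and $\delta\le K^{-2}$, it is $\Theta(K/\delta)$. PPGA with stored columns attains this order, although it may take $\Theta(K/\delta^2)$ iterations. In the noise-free model the number of products stays bounded as $\delta\to0$.

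The upper bounds on products do not bound arithmetic or memory by the same quantities, and Theorem \ref{noisefree} does not give a practical method. The hard instances use both the noise level and the ball constraint. We have not determined the optimal number of products for $\delta>K^{-2}$, its dependence on $\kappa$, the effect of randomization, or the growth of $T(K,\kappa)$.

\end{document}
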